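\documentclass[submission]{eptcs}
\usepackage{latexsym,amsmath,amssymb,theorem}

\newcommand{\ATL}{\mathrm{ATL}}
\newcommand{\ATLA}{\mathrm{ATL}_\sqsubseteq}
\newcommand{\ATLC}{\mathrm{ATL}^c_\sqsubseteq}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\atlD}[1]{\langle\!\langle#1\rangle\!\rangle}
\newcommand{\atlB}[1]{[\![#1]\!]}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\asplit}[2]{\langle{#1}\sqsubseteq{#2}\rangle}
\newcommand{\bsplit}[2]{[{#1}\sqsubseteq{#2}]}
\newcommand{\Ag}{\Sigma}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\f}[1]{\mathrm{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
{\theorembodyfont{\upshape}\newtheorem{definition}[theorem]{Definition}}
\newenvironment{proof*}{\noindent{\bf Proof:}}{\hfill$\dashv$\medskip}

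\title{The Expressive Power of Refining Strategic Ability in $\ATL$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{The Expressive Power of Refining Strategic Ability in $\ATL$}
\def\authorrunning{}

\begin{document}
\maketitle

\begin{abstract}
Guelev's logic $\ATLA$ extends $\ATL$ by an operator that splits an agent into sub-agents. We determine which bounded-horizon properties it can express. For one-step games of at most three agents it is expressively complete: it expresses every property that is invariant under renaming and duplicating actions and is definable in set theory (in arithmetic, if models and refinements must be finite). For $n$ agents and horizon $d$, completeness holds exactly when $n=1$, or $d=1$ and $n\le 3$. In every case the expressible properties are those definable with a separate universe of sets for each agent. If coalitions can be refined too, completeness holds for all $n$ and $d$. It then extends to unbounded horizons on models whose behaviourally distinct states can be told apart within a fixed number of steps. Consequently validity, satisfiability and model-checking are each many-one equivalent to truth in the universe of sets, or to true arithmetic in the finite case.
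\end{abstract}

\section*{Introduction}

The formula $\asplit{i}{\Gamma}\varphi$ of Guelev \cite{Gue14} holds if the choice of agent $i$'s action can be shared among new agents $\Gamma$ so as to make $\varphi$ true. The operator was designed for specifying the division and delegation of powers in $\ATL$ \cite{AHK02}. In \cite{Gue14} model-checking is shown decidable for a flat subset of the resulting logic $\ATLA$. Satisfiability, axiomatization, and the connection with predicate and strategy logics are left for further work. All three depend on a more basic question: what can be said about a game by describing the ways in which its players can be split?

Already one split says more than $\ATL$. With agents $1$ and $2$, the formula
\[\asplit{1}{a,b}\bigl(\atlD{a,2}\circ p\wedge\atlD{b,2}\circ q\bigr)\]
states that a {\em single} action of $1$ leaves $2$ able to achieve $p$ and also able to achieve $q$. Indeed, the two witnesses for $a$ and $b$ combine into one action of $1$. Conversely, such an action can be made a default on which each of $a$ and $b$ may insist. Thus refinement can bind an action across several modalities.

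We show that this effect goes as far as it possibly could. No formula can notice that an action has been renamed or duplicated, and every formula has a meaning definable in set theory. For one-step games of at most three agents, {\em these are the only limitations}. For example, let payoffs be determined by the atomic propositions. On finite games of three agents there are then $\ATLA$ formulas, independent of the numbers of actions, which state that some mixed Nash equilibrium pays agent $1$ at least $1/2$, or that agents $1$ and $2$ have equally many inequivalent actions. With four agents the second property is inexpressible.

The threshold comes from an exact description of the logic on bounded-horizon properties. Refinement gives each agent the whole of set theory over its own actions, and the game is the only connection between the agents. In a three-agent game this connection always suffices to copy the game to one agent. Four agents can fall into two unconnected pairs. Allowing the refinement of coalitions, a variant mentioned in \cite{Gue14} following \cite{RS01}, removes the obstacle. Our results also determine the exact degree of satisfiability and rule out a recursive axiomatization.

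\paragraph{Structure of the paper}
Sections \ref{prelim} and \ref{results} give the definitions and state the results. Section \ref{fo} simulates quantifiers over actions, and Section \ref{sets} simulates quantifiers over sets. Sections \ref{single} and \ref{coal} derive the theorems for the refinement of agents and of coalitions. We close with related work and open questions.

\section{Preliminaries}\label{prelim}

We fix a finite non-empty set $AP$ of atomic propositions. Sets of agents are finite.

\begin{definition}[models and refinements]
A {\em concurrent game model} (CGM) for agents $\Ag=\{1,\ldots,n\}$ is a tuple $M=\langle W,\langle\Act_i:i\in\Ag\rangle,o,V\rangle$ with non-empty sets of states and actions, a transition function $o:W\times\Act_\Ag\to W$ and a valuation $V:W\to 2^{AP}$. Here $\Act_\Delta=\prod_{i\in\Delta}\Act_i$. Elements of $\Act_\Ag$ are {\em profiles}.

Let $\emptyset\ne\Delta\subseteq\Ag$ and let $\Gamma$ be a non-empty set of fresh agents. A {\em refinement} of $\Delta$ into $\Gamma$ consists of non-empty sets $\Act_j$, $j\in\Gamma$, and a surjection $h:\Act_\Gamma\to\Act_\Delta$. It yields a CGM $M^h$ for $(\Ag\setminus\Delta)\cup\Gamma$ with the same states and valuation, and with $o^h(w,a\cdot b)=o(w,a\cdot h(b))$.
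\end{definition}

\begin{definition}[$\ATLA$ and $\ATLC$]
$\ATL$ has the Boolean connectives and the modalities $\atlD{\Delta}\circ\varphi$, $\atlD{\Delta}(\varphi\mathsf U\psi)$ and $\atlB{\Delta}(\varphi\mathsf U\psi)$, with their usual semantics \cite{AHK02,Gue14}. $\ATLC$ adds the clause
\[M,w\models\asplit{\Delta}{\Gamma}\varphi\quad\mbox{iff}\quad M^h,w\models\varphi\mbox{ for some refinement $h$ of $\Delta$ into $\Gamma$}.\]
The dual operator is $\bsplit{\Delta}{\Gamma}$. Guelev's $\ATLA$ is the subset in which only single agents are refined.
\end{definition}

We treat two readings at once. The {\em unrestricted} reading is that of \cite{Gue14}, with no bound on cardinalities. In the {\em finite} reading all CGMs are finite, including the refined ones. All our constructions preserve finiteness. We work in ZFC, and statements about all formulas in the unrestricted reading are understood as schemata.

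For a set $A$, let $\UU(A)$ consist of the elements of $A$, regarded as atoms, and all well-founded sets built from them. In the finite reading only hereditarily finite sets are included. An isomorphism-closed class of structures is {\em definable} if a parameter-free formula defines its members in $\langle\UU(\emptyset),\in\rangle$. In the finite reading this means arithmetical, and so covers every decidable class.

\begin{definition}[invariance]
A {\em morphism} from $M$ to $\overline M$ consists of a valuation-preserving map $f:W\to\overline W$ and surjections $q_i:\Act_i\to\overline{\Act}_i$ such that $f(o(w,a))=\overline o(f(w),q(a))$. A property of pointed CGMs is {\em invariant} if it always has the same truth value at $(M,w)$ and $(\overline M,f(w))$.
\end{definition}

\begin{lemma}\label{inv}
Every $\ATLC$ formula expresses a definable invariant property.
\end{lemma}
\begin{proof*}
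Definability is immediate from the semantics. Invariance is proved by induction. The operators ``$\Delta$ can force the next state into $X$'' commute with $f^{-1}$, and hence so do the fixpoints that define the $\mathsf U$-modalities.

A refinement $h$ of $M$ gives a refinement $q_\Delta h$ of $\overline M$, and a morphism between the refined models. Conversely, let $\overline h$ refine $\overline M$, and let $S$ be the set of right inverses of $q_\Delta$. Multiply the action set of one sub-agent by $S$ and put $h(b,s)=s(\overline h(b))$. Then $h$ is onto $\Act_\Delta$, and forgetting $s$ gives a morphism from $M^h$ to $\overline M{}^{\overline h}$.
\end{proof*}

\section{Normal Forms and the Main Results}\label{results}

\begin{definition}[horizon-$d$ properties]
Let $d\ge1$ and $K=(2^{AP})^{d+1}$. For a state $w$, the function $g^d_w:\Act_\Ag^d\to K$ maps a sequence of $d$ profiles to the sequence of valuations along the resulting run from $w$. We omit $d$ when it is clear. For $a,a'\in\Act_i$, put $a\sim_i a'$ if replacing one occurrence of $a$ by $a'$, or conversely, never changes the value of $g_w$. The {\em normal form} of $(M,w)$ is
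\[G_d(M,w)=\langle A_1,\ldots,A_n,g\rangle,\]
where $A_i=\Act_i/{\sim_i}$ and $g$ is induced by $g_w$. We regard $g$ as the family of relations $g(\ldots)=c$, $c\in K$. A {\em horizon-$d$ property} is a property of pointed CGMs that depends only on the isomorphism type of $G_d(M,w)$. We identify it with a class of normal forms.
\end{definition}

For $d=1$ these are the properties of the game played at $w$ that are unaffected by renaming and duplicating actions.

\begin{definition}[agent-wise definability]
Let $\mathfrak A=\langle A_1,\ldots,A_n,\rho_1,\ldots,\rho_k\rangle$ be a many-sorted relational structure. The structure $\UU[\mathfrak A]$ has the disjoint sorts $\UU(A_1),\ldots,\UU(A_n)$. Each sort has its own equality, membership and predicate for atoms. The only other relations are $\rho_1,\ldots,\rho_k$, which hold of atoms. A class of structures is {\em agent-wise definable} if it is given by the condition $\UU[\mathfrak A]\models\Phi$ for a first-order sentence $\Phi$.
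\end{definition}

So one may quantify over arbitrary sets built from the actions of one agent, but not directly over, say, a bijection between the actions of two agents. The following results hold in both readings.

\begin{theorem}\label{exact}
For all $n,d\ge1$, a horizon-$d$ property is expressible in $\ATLA$ iff it is agent-wise definable. These are exactly the properties expressed by the $\mathsf U$-free formulas of $\circ$-depth at most $d$.
\end{theorem}

\begin{theorem}\label{threshold}
$\ATLA$ expresses all definable horizon-$d$ properties of CGMs with $n$ agents iff $n=1$, or $d=1$ and $n\le3$.
\end{theorem}

Call a CGM {\em $d$-observable} if $g^d_u=g^d_v$ implies $g^{d+1}_u=g^{d+1}_v$ for all states $u,v$. Examples are the CGMs whose states have distinct valuations and, by Moore's partition argument \cite{Moo56}, all CGMs with at most $d$ states and any number of actions.

\begin{theorem}\label{coalthm}
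Let $n,d\ge1$.
\begin{enumerate}
\item $\ATLC$ expresses every definable horizon-$d$ property.
\item Every definable invariant property is equivalent to an $\ATLC$ formula on the $d$-observable CGMs.
\end{enumerate}
\end{theorem}

The second item has no restriction on the horizon, and by Lemma \ref{inv} no other properties are expressible. The bound $d$ cannot be dropped. When every agent has one action, $\ATLC$ collapses to linear-time temporal logic, which cannot say that $p$ first holds after an even number of steps \cite{Wol83}.

\begin{corollary}\label{degree}
Validity, satisfiability and model-checking on finite CGMs, for $\ATLA$ and for $\ATLC$, are each many-one equivalent to the first-order theory of $\langle\UU(\emptyset),\in\rangle$. This is truth in the universe of sets in the unrestricted reading, and is equivalent to true arithmetic in the finite one. The lower bounds hold for $\mathsf U$-free formulas of $\circ$-depth $1$ with one initial agent and, for model-checking, on a fixed two-state CGM.
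\end{corollary}

\section{Quantifying over Actions}\label{fo}

\begin{definition}[the auxiliary logic $\FO$]
Each variable has an agent as its sort and ranges over that agent's actions. The formulas of $\FO$ are
\[\theta::=\bot\mid p\mid(\theta\Rightarrow\theta)\mid\exists x\,\theta\mid[\bar x]\theta\mid\EE\theta,\]
where $\bar x$ lists one variable for each agent. There is no equality. $[\bar x]\theta$ means that $\theta$ holds after the profile $\bar x$ is played. $\EE\theta$ means that $\theta$ holds at some state reachable in zero or more steps. Variables keep their values across both modalities. The {\em depth} of a formula is the nesting depth of its modalities.
\end{definition}

\begin{proposition}\label{foprop}
Every $\FO$ sentence can be effectively translated into an equivalent $\ATLA$ formula. An $\EE$-free sentence of depth $d$ yields a $\mathsf U$-free formula of $\circ$-depth at most $d$.
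\end{proposition}

When $i$ is refined into $\Gamma$, let $\theta^*$ be obtained from $\theta$ by replacing each variable $x$ of sort $i$ with a $\Gamma$-tuple $x^*$ of variables. Since $h$ is onto,
\[M^h,w\models\theta^*(\xi,\ldots)\quad\mbox{iff}\quad M,w\models\theta(h(\xi),\ldots).\]
We call $\theta^*$ the {\em pullback} of $\theta$. We use the same notation when all the agents are refined by a prefix $\RR=\asplit{1}{\Gamma_1}\ldots\asplit{n}{\Gamma_n}$. The proof uses two kinds of refinements, switches and grids.

\paragraph{Switches}
Let $\Gamma=\{z,m_1,\ldots,m_r\}\cup\Lambda$. Give action sets to the members of $\Lambda$, and choose functions $f_1,\ldots,f_r:\Act_\Lambda\to\Act_i$. The corresponding {\em switch} has $\Act_z=\Act_i$ and $\Act_{m_k}=\{0,1\}$. It puts $h(\xi)=f_k(\xi_\Lambda)$ for the least $k$ with $\xi_{m_k}=1$, and $h(\xi)=\xi_z$ if there is no such $k$.

For a formula $D(v,v')$ whose free variables $v,v'$ have sort $i$, define
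\[\begin{array}{lcl}
\f{off}_k(\mu)&:=&\exists\xi\exists z'\,D^*(\xi[m_k\mapsto\mu],\ \xi[m_k\mapsto\mu,z\mapsto z']),\\
\f{on}_k(\mu)&:=&\exists\xi\exists\mu'\,(\f{off}_k(\mu')\wedge D^*(\xi[m_k\mapsto\mu],\ \xi[m_k\mapsto\mu'])),\\
\f{mode}^D_k(\xi)&:=&\f{on}_k(\xi_{m_k})\wedge\bigwedge_{l\ne k}\f{off}_l(\xi_{m_l}).
\end{array}\]

\begin{lemma}\label{switch}
Suppose that $\neg D$ defines at $(M,w)$ an equivalence relation with at least two classes. Then in any switch, $\f{mode}^D_k(\xi)$ holds at $w$ iff $\xi_{m_k}=1$ and $\xi_{m_l}=0$ for all $l\neq k$. In that case $h(\xi)=f_k(\xi_\Lambda)$.
\end{lemma}
\begin{proof*}
If $m_k$ plays $1$, then $z$ has no influence, so $\f{off}_k(1)$ fails. Setting all the $m_l$ to $0$ shows that $\f{off}_k(0)$ holds. Hence $\mu'=0$ in $\f{on}_k$, and $\f{on}_k(0)$ fails because $D$ is irreflexive. For $\f{on}_k(1)$, set the other $m_l$ to $0$ and choose $\xi_z$ inequivalent to $f_k(\xi_\Lambda)$.
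\end{proof*}

Call a formula {\em positive} if it is built by $\wedge$, $\vee$ and $\exists$ from propositional formulas and from formulas $[\bar y]\theta$ and $\EE\theta$, with $\theta$ arbitrary. Call a formula {\em separated} if its variables can be coloured {\em front} and {\em back} so that, in each maximal modal subformula $[\bar y]\theta$ or $\EE\theta$, the variables $\bar y$ are front and the free variables of $\theta$ are back. Pullbacks preserve both properties, and also the depth.

\begin{lemma}\label{boot}
Suppose that all positive sentences of depth at most $d$, over all sets of agents, are expressible in $\ATLA$. Then all sentences of depth at most $d$ are expressible. The same implication holds with both sides restricted to separated sentences.
\end{lemma}
\begin{proof*}
Let $\mathcal C_1$ be the class of positive formulas of depth at most $d$. Let $\mathcal C_{k+1}$ be the closure under $\wedge,\vee,\exists$ of the formulas of $\mathcal C_k$ and their negations. We use induction on $k$. A sentence of $\mathcal C_{k+1}$ is equivalent to a disjunction of sentences
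\begin{equation}\label{block}
\exists\bar x\,(\alpha\wedge\neg\beta),\qquad\alpha,\beta\in\mathcal C_k,
\end{equation}
in which no variable of $\bar x$ is quantified again.

For $x$ in $\bar x$, let $D_x(v,v')$ be a disjunction over the maximal modal subformulas $\gamma$ of $\beta$ in which $x$ is free. With $\bar u$ the other free variables of $\gamma$, the disjunct is
\[\exists\bar u\,\neg(\gamma[v/x]\Leftrightarrow\gamma[v'/x])\ \mbox{ if }\gamma=[\bar y]\theta,\qquad
\exists\bar u\,\EE\neg(\theta[v/x]\Leftrightarrow\theta[v'/x])\ \mbox{ if }\gamma=\EE\theta.\]
Since $\neg[\bar y]\theta$ is equivalent to $[\bar y]\neg\theta$, we can write $D_x$ as a member of $\mathcal C_1$. Its negation always defines an equivalence relation. If that relation has only one class at $w$, then the truth of $\beta$ at $w$ does not depend on $x$.

Let $\RR$ refine each agent $i$ into sub-agents $z$ and $m_x$, one $m_x$ for each $x$ of sort $i$ in $\bar x$. For $X\subseteq\bar x$ put $\delta_X=\bigwedge_{x\in X}\f{mode}^{D_x}_x(x^*)$, a positive formula. We claim that (\ref{block}) is equivalent to
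\begin{equation}\label{marked}
\bigvee_{X\subseteq\bar x}\RR\,\bigl(\exists\bar x^*(\delta_X\wedge\alpha^*)\wedge\neg\exists\bar x^*(\delta_X\wedge\beta^*)\bigr).
\end{equation}
The two sentences under $\RR$ belong to $\mathcal C_k$, so the claim completes the induction.

If (\ref{marked}) holds, then a witness for its first conjunct satisfies $\alpha^*\wedge\neg\beta^*$, and its image witnesses (\ref{block}). This does not depend on what $\delta_X$ happens to mean in the refinement.

Conversely, let $\bar a$ witness (\ref{block}). Let $X$ consist of the $x$ for which $\neg D_x$ has at least two classes at $w$. Use the switches in which $f_x$ is the constant $a_x$. By Lemma \ref{switch}, some preimage of $\bar a$ satisfies $\delta_X$, which gives the first conjunct. Every tuple that satisfies $\delta_X$ has an image that agrees with $\bar a$ on $X$, and $\beta$ does not depend on the other variables. This gives the second conjunct.

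In the separated case, give $v,v'$ and the variables introduced by $\f{mode}^{D_x}_x$ the colour of $x$. All the formulas above are then separated.
\end{proof*}

\paragraph{Grids}
Let $X$ be a finite set of variables, $X_i$ its subset of sort $i$, and $L$ a finite non-empty set. The {\em grid prefix} refines each agent $i$ into an agent $z_i$ and one agent for each function $t:X_i\to L$. For $x\in X_i$ and $l\in L$, let $C_{x,l}$ be the coalition of the functions $t$ with $t(x)=l$. We need two facts.
\begin{enumerate}
\item[(G1)] In every refinement and for every $x \in X_i$, any joint actions of the coalitions $C_{x,l}$, $l\in L$, extend to one joint action of all the sub-agents of $i$.
\item[(G2)] For every assignment $\bar a$ to $X$ there is a refinement in which each $C_{x,l}$ has a joint action that forces the value $a_x$.
\end{enumerate}
(G1) holds because the coalitions in question are disjoint. For (G2), let each $t$ vote for a member of $X_i$ or abstain. The result is $a_x$ if some $C_{x,l}$ votes unanimously for $x$. Otherwise $z_i$ chooses the result freely. This is well defined because $C_{x,l}$ meets $C_{y,l'}$ whenever $x\ne y$, and it is onto because all the voters may abstain.

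\paragraph{Proof of Proposition \ref{foprop}}
We use induction on the depth, for all sets of agents simultaneously. Sentences of depth $0$ are equivalent to propositional formulas. Assume the result for depth $d$. A positive sentence of depth at most $d+1$ is equivalent to a disjunction of conjunctions of propositional formulas with sentences
\begin{equation}\label{cq}
\exists\bar x\bigwedge_{l\in L}\gamma_l,\qquad\gamma_l=[\bar y_l]\theta_l\ \mbox{ or }\ \gamma_l=\EE\theta_l,
\end{equation}
where each $\theta_l$ has depth at most $d$.

{\em First let (\ref{cq}) be separated.} Take the grid prefix $\RR$ for $\bar x$ and $L$, and let $\Ag'$ be the new set of agents. Form a sentence $\sigma_l$ from $\theta_l^*$ as follows: quantify existentially the $C_{x,l}$-coordinates of $x^*$ for all back variables $x$, and inside that, quantify universally all the remaining free variables. By the induction hypothesis we may regard $\sigma_l$ as an $\ATLA$ formula. We claim that (\ref{cq}) is equivalent to
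\[\RR\,\Bigl(\bigwedge_{\gamma_l=[\bar y_l]\theta_l}\atlD{\textstyle\bigcup_{y\in\bar y_l}C_{y,l}}\circ\sigma_l\ \wedge\bigwedge_{\gamma_l=\EE\theta_l}\atlD{\Ag'}\Diamond\sigma_l\Bigr).\]
One direction is (G2). For the other, fix joint actions that witness the $\circ$-conjuncts. By (G1), each front variable $y$ has a value of $y^*$ that extends all the witnesses for the coalitions $C_{y,l}$. The profile $\bar y_l^*$ then leads to a state $w_l$ that satisfies $\sigma_l$. For each $\Diamond$-conjunct choose a reachable $w_l$ that satisfies $\sigma_l$. Now that the states $w_l$ are fixed, choose existential witnesses for each $\sigma_l$ at $w_l$. By (G1) again, they extend to common values of $x^*$ for the back variables $x$. The image of the resulting assignment witnesses (\ref{cq}).

By Lemma \ref{boot}, all separated sentences of depth at most $d+1$ are therefore expressible.

{\em Now let (\ref{cq}) be arbitrary.} Make two copies $x_1,x_2$ of each variable $x$ in $\bar x$. Obtain $\Theta$ from the matrix of (\ref{cq}) by using first copies in the profiles $\bar y_l$ and second copies in the formulas $\theta_l$. Take the grid prefix $\RR$ for $\bar x$ and the set $\{1,2\}$. Form $\sigma$ from $\Theta^*$ by quantifying existentially the $C_{x,l}$-coordinates of $x_l^*$, for all $x$ and $l=1,2$, and inside that, universally all the remaining free variables. Then $\sigma$ is separated, and hence expressible.

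By (G2), (\ref{cq}) implies $\RR\,\sigma$. Conversely, given existential witnesses for $\sigma$, (G1) lets us instantiate the universal variables so that $x_1^*$ and $x_2^*$ have the same value for each $x$. Hence $\RR\,\sigma$ implies (\ref{cq}). A second application of Lemma \ref{boot} finishes the induction.

The construction is effective. It adds one level of $\circ$ for each level of depth, and it uses $\Diamond$ only when $\EE$ occurs. \hfill$\dashv$

\medskip
From now on we use $\FO$ sentences freely as $\ATLA$ formulas.

\section{Quantifying over Sets}\label{sets}

The action set of a sub-agent can be arbitrarily large. The next lemma shows that it can also carry arbitrary relations, which $\FO$ can read.

\begin{lemma}\label{code}
Let $\f{eq}(v,v')$ be an $\FO$ formula with free variables of sort $u$, and let $r\ge0$. There are a set of sub-agents $\Gamma$, an agent $u'\in\Gamma$, and formulas $\Pi(x,\eta)$ and $B_1(x,x'),\ldots,B_r(x,x')$, with $x,x'$ of sort $u'$ and $\eta$ a $\Gamma$-tuple, that have the following property.

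Suppose that $\f{eq}$ defines at $(M,w)$ an equivalence relation $\equiv$ with at least two classes. Let $T$ be a non-empty set (finite in the finite reading), $\pi:T\to\Act_u$, and $R_1,\ldots,R_r\subseteq T^2$. Then there is a refinement $h$ of $u$ into $\Gamma$ with $\Act_{u'}=T$ in which, at $w$, each $B_k$ defines $R_k$, and $\Pi(x,\eta)$ holds iff $\pi(x)\equiv h(\eta)$.
\end{lemma}
\begin{proof*}
Let $R_0$ be equality on $T$. Use a switch with $\Lambda=\{u',u''\}$, $\Act_{u'}=\Act_{u''}=T$, and functions $f_0,\ldots,f_{r+1}$. Put $f_{r+1}(x,y)=\pi(x)$. For $k\le r$, let $f_k(x,y)$ be $\pi(x)$ if $R_k(x,y)$, and some action inequivalent to $\pi(x)$ otherwise. With $D=\neg\f{eq}$, define
\[\begin{array}{lcll}
\Pi(x,\eta)&:=&\exists\xi\,(\f{mode}^D_{r+1}(\xi')\wedge\f{eq}^*(\xi',\eta)),&\mbox{where }\xi'=\xi[u'\mapsto x],\\
S_k(x,y)&:=&\exists\xi\,(\f{mode}^D_k(\xi'')\wedge\Pi(x,\xi'')),&\mbox{where }\xi''=\xi[u'\mapsto x,u''\mapsto y],\\
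B_k(x,x')&:=&\exists y\,(S_k(x,y)\wedge S_0(x',y)).
\end{array}\]
By Lemma \ref{switch}, $\Pi$ is as required and $S_k$ defines $R_k$ between the actions of $u'$ and those of $u''$. Hence $B_k$ is as required too.
\end{proof*}

\begin{proposition}\label{lift}
Let $\approx_i$ ($i\in\Ag$) and $\rho_1,\ldots,\rho_k$ be $\FO$ formulas. Suppose that at every pointed CGM, each $\approx_i$ defines an equivalence relation on $\Act_i$, and the $\rho$'s respect these relations. Let $\mathfrak A(M,w)$ be the quotient structure. From any sentence $\Phi$ one can compute an $\ATLA$ formula $\chi$ such that
\[M,w\models\chi\quad\mbox{iff}\quad\UU[\mathfrak A(M,w)]\models\Phi\]
whenever some sort of $\mathfrak A(M,w)$ has at least two elements. If the given formulas are $\EE$-free and of depth at most $d$, then $\chi$ is $\mathsf U$-free and of $\circ$-depth at most $d$.
\end{proposition}
\begin{proof*}
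Let $A_i$ be the sorts of $\mathfrak A(M,w)$. The set $I=\{i:|A_i|\ge2\}$ can be determined by $\FO$ sentences, so we may treat each non-empty $I$ separately. For $j\notin I$, the universe $\UU(A_j)$ has just one atom and is interpretable in the pure sets of any other sort. The arguments of sort $j$ in the $\rho$'s can be quantified away. So we may assume that $\Phi$ is $Q_1x_1\ldots Q_mx_m\Psi$, with $\Psi$ quantifier-free and all its variables of sorts in $I$.

For $l=0,\ldots,m$ we construct a {\em scheme of stage $l$}, over a set of agents that depends on $l$. It designates an agent $u_i$ for each $i\in I$. It provides $\FO$ formulas, with free variables of the sorts $u_i$, for equality, membership, being an atom and the $\rho$'s, and also unary formulas $\f{val}_1,\ldots,\f{val}_l$. A pointed CGM {\em presents} $(v_1,\ldots,v_l)$ if there are transitive sets $T_i$, with $A_i\subseteq T_i\subseteq\UU(A_i)$, and surjections $\Act_{u_i}\to T_i$ such that:
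\begin{itemize}
\item each $v_j$ lies in the $T_i$ of the sort of $x_j$;
\item the formulas of the scheme define the preimages of the relations they stand for, where $\f{val}_j$ stands for $\{v_j\}$.
\end{itemize}
At stage $0$ take $u_i=i$, the formula $\approx_i$ for equality, $\bot$ for membership, $\top$ for atoms, and the given $\rho$'s. Then $(M,w)$ presents the empty tuple, with $T_i=A_i$.

Suppose that $x_{l+1}$ has sort $i$. Apply Lemma \ref{code} to $u=u_i$ and its equality formula, with $r=4$. The new designated agent for $i$ is $u'$. We take $B_1$ for its equality and $B_2$ for its membership, and put
\[\f{val}_{l+1}(x):=B_3(x,x),\qquad J(\eta,x):=B_4(x,x)\wedge\Pi(x,\eta).\]
In any refinement of $u$, the pullbacks of the old formulas still describe $T_i$, now on $\Gamma$-tuples. The relation $J$ is meant to embed $T_i$ into the new structure. Every other formula of the scheme is pulled back and transported along $J$: each free $\Gamma$-tuple $\eta$ is replaced by a variable $x$ of sort $u'$, by writing $\exists\eta(J(\eta,x)\wedge\ldots)$.

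Let $\f{ok}$ state the following.
\begin{enumerate}
\item[(a)] $B_1$ is an equivalence relation respected by $B_2$, $\f{val}_{l+1}$ and $J$. The relation $J$ also respects the old equality, and $\f{val}_{l+1}$ defines exactly one class.
\item[(b)] On classes, $J$ is an injective function defined on all of $T_i$. It preserves and reflects membership, and its range contains all $B_2$-members of its elements.
\item[(c)] Distinct classes that are not $J$-images of atoms have distinct sets of $B_2$-members.
\item[(d)] $B_2$ is well-founded.
\end{enumerate}
Conditions (a)--(c) are $\FO$ sentences. To express (d), apply Lemma \ref{code} again, to $u'$ and $B_1$ with $r=0$, obtaining $\Gamma'$ and $\Pi'$. Put $Y(\eta):=\exists x\,\Pi'(x,\eta)$ and use
\[\neg\asplit{u'}{\Gamma'}\bigl(\exists\eta\,Y(\eta)\wedge\forall\eta(Y(\eta)\Rightarrow\exists\eta'(Y(\eta')\wedge B_2^*(\eta',\eta)))\bigr).\]
If some refinement satisfies the inner sentence, then the image of $Y$ is non-empty and has no minimal element. Conversely, $B_1$ has at least two classes by (a) and (b). So any non-empty set without a minimal element yields such a refinement, with its inclusion map as $\pi$.

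Now assume that the model before this step presents $(v_1,\ldots,v_l)$. We show two things.

{\em Every refinement that satisfies $\f{ok}$ presents $(v_1,\ldots,v_l,v)$ for some $v\in\UU(A_i)$.} By (b), the images of atoms have no members. Map the $J$-image of each atom to that atom, and every other class to the set of the values of its members. By (c) and (d), this Mostowski collapse is an isomorphism onto a transitive set $T_i'$. By (b) and $\in$-induction, it maps $J(t)$ to $t$ for all $t\in T_i$. Hence the transported formulas have their required meanings.

{\em Every $v\in\UU(A_i)$ arises in this way.} Let $T$ be a transitive set that includes $T_i\cup\{v\}$. Let $\pi$ send each $t\in T_i$ to an action of $u$ that represents it, and be arbitrary elsewhere. Apply Lemma \ref{code} with equality, membership, $\{(v,v)\}$ and $T_i^2$ as $R_1,\ldots,R_4$.

Finally, let $\chi_m$ be $\exists x_1\ldots x_m(\bigwedge_j\f{val}_j(x_j)\wedge\Psi)$, written with the scheme of stage $m$. Let $\chi_l$ be $\asplit{u}{\Gamma}(\f{ok}\wedge\chi_{l+1})$ if $Q_{l+1}=\exists$, and $\bsplit{u}{\Gamma}(\f{ok}\Rightarrow\chi_{l+1})$ otherwise. By downward induction, a model that presents $(v_1,\ldots,v_l)$ satisfies $\chi_l$ iff $Q_{l+1}x_{l+1}\ldots Q_mx_m\Psi$ holds of $v_1,\ldots,v_l$. So $\chi_0$ is as required. All modalities in the $\FO$ sentences used come from pullbacks of the given formulas, which proves the last assertion.
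\end{proof*}

\section{Expressive Completeness of $\ATLA$}\label{single}

\paragraph{Proof of Theorem \ref{exact}}
The relations $g(\bar x^1,\ldots,\bar x^d)=c$ and $\sim_i$ are defined by $\EE$-free $\FO$ formulas of depth $d$. Given an agent-wise definable property, Proposition \ref{lift} yields a $\mathsf U$-free formula of $\circ$-depth at most $d$ that is correct unless all the $A_i$ are singletons. There are only finitely many such exceptional normal forms. Each is described by a sentence saying that $g$ is constantly $c$, so they can be treated separately.

For the converse, associate a CGM $M_G$ with each normal form $G$. Its actions are $A_1,\ldots,A_n$, and its states are the sequences of at most $d$ profiles. Playing a profile appends it, except that sequences of length $d$ stay unchanged. The valuation is read from $g$. At the empty sequence $\epsilon$ we have $G_d(M_G,\epsilon)\cong G$. So if $\varphi$ expresses a horizon-$d$ property, then $G$ has this property iff $M_G,\epsilon\models\varphi$.

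In $M_G$ and its iterated refinements, every run is constant after $d$ steps. Hence each $\mathsf U$-modality can be replaced by $d$ unfoldings of its fixpoint equation. The semantics of the resulting formula can be written as a first-order sentence over $\UU[G]$. A state is given by at most $d$ profiles of atoms. The modalities $\atlD{\Delta}\circ$ become quantifiers over actions. Every sub-agent descends from one original agent $i$, so a refinement of $i$ or of its descendants becomes a quantifier over action sets and a surjection within $\UU(A_i)$. Thus the property is agent-wise definable.

It remains to show that every $\mathsf U$-free $\varphi$ of $\circ$-depth at most $d$ expresses a horizon-$d$ property. The tree unfolding of $(M,w)$ has a morphism to $M$. Cutting the tree at depth $d$, with loops at the leaves, does not affect $\varphi$ at the root, since cutting commutes with refinement. The cut tree has a morphism to $M_G$ for $G=G_d(M,w)$. Now apply Lemma \ref{inv}. \hfill$\dashv$

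\medskip
We prove Theorem \ref{threshold} by deciding when definability and agent-wise definability coincide.

\paragraph{The complete cases}
It suffices to find a finite list of formulas, independent of $G$, with the following property: for every $G$ there is a sort $j$ such that, for each $i$, some listed formula defines in $\UU[G]$, with parameters, an injection $A_i\to\UU(A_j)$. Such injections produce a copy of $G$ inside $\UU(A_j)$. A definable class $\mathcal K$ is then defined agent-wise by the sentence: ``for some $j$, some listed formulas and some parameters, these formulas define such injections, and the resulting copy of $G$ is isomorphic to a pure structure in $\mathcal K$.''

For $n=1$ the identity will do, for any $d$. For $n=2$ and $d=1$, the map $a\mapsto g(a,\cdot)$ injects $A_1$ into $\UU(A_2)$, with the elements of $K$ coded as numerals.

Let $n=3$ and $d=1$. We first show that {\em each $A_i$ has a definable injection $\lambda_i$ into the universe of some other agent.} Let $j,k$ be the other two agents, and take a well-order of $A_k$ as a parameter. For $a\in A_i$ and $c\in A_k$, the {\em row} $r_{a,c}:A_j\to K$ is obtained from $g$ by fixing $a$ and $c$. It is an element of $\UU(A_j)$. Define
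\[\f{ker}(a)=\{(c,c'):r_{a,c}=r_{a,c'}\}\in\UU(A_k).\]
Let $\f{rows}(a)\in\UU(A_j)$ be the set $\{r_{a,c}:c\in A_k\}$, ordered by first occurrence. Both maps are first-order definable in $\UU[G]$ from the parameter.

Order the classes of $\f{ker}(a)$ by their least elements. The unique isomorphism between this well-order and $\f{rows}(a)$ assigns to each class its row. Hence $\f{ker}(a)$ and $\f{rows}(a)$ together determine $g$ with $a$ fixed. Since $G$ is a normal form, they determine $a$. Therefore one of the two maps, say $f$, satisfies $|A_i|\le|f(A_i)|^2$. Choose an injection $A_i\to f(A_i)^2$ and write it as
\[\lambda_i(a)=\langle f(s_1(a)),f(s_2(a))\rangle,\qquad s_1,s_2:A_i\to A_i.\]
The functions $s_1,s_2$ belong to $\UU(A_i)$, so they may serve as further parameters.

Number the agents so that $A_1$ is largest and $\lambda_1$ maps into $\UU(A_2)$. If $\lambda_3$ also maps into $\UU(A_2)$, we are done. Otherwise it maps into $\UU(A_1)$. Since $|A_3|\le|A_1|$, some $t\in\UU(A_1)$ injects $\lambda_3(A_3)$ into $A_1$, and $\lambda_1\circ t\circ\lambda_3$ injects $A_3$ into $\UU(A_2)$. Only finitely many formulas have been used.

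\paragraph{The remaining cases}
Let $n\ge4$, or let $n\ge2$ and $d\ge2$. We show that the definable property $|A_1|=|A_2|$ is not agent-wise definable. For finite non-empty sets $X$ and $Y$, consider the following CGMs, in which agents not mentioned have one action.
\begin{itemize}
\item If $n\ge4$, agents $1,3$ choose from $X$ and agents $2,4$ from $Y$. From the first step on, $p$ holds iff both pairs agreed in that step.
\item Otherwise agent $1$ chooses from $X$ and agent $2$ from $Y$. From the second step on, $p$ holds iff in that step both agents repeated their first actions.
\end{itemize}
No proposition holds anywhere else. In both cases $|A_1|=|X|$ and $|A_2|=|Y|$.

Divide the sorts into those of the odd and those of the even agents. Each relation $g(\ldots)=c$ is a fixed Boolean combination of relations internal to one group. Hence on these structures every formula is equivalent to a finite disjunction $\bigvee_s(\Phi_s\wedge\Psi_s)$, where $\Phi_s$ concerns only the first group and $\Psi_s$ only the second. This is the usual decomposition \cite{FV59}: such disjunctions are closed under Boolean operations and under existential quantification over either group.

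For a sentence, the truth of $\Phi_s$ depends only on $|X|$, and that of $\Psi_s$ only on $|Y|$. If the sentence holds for all pairs of sizes $(m,m)$, then two pairs $(m,m)$ and $(m',m')$ with $m\ne m'$ satisfy the same disjunct. So the sentence also holds for $(m,m')$. By Theorem \ref{exact}, this proves Theorem \ref{threshold}. \hfill$\dashv$

\paragraph{Proof of Corollary \ref{degree}}
The semantic clauses translate each instance of the three problems into a sentence about $\UU(\emptyset)$. Conversely, let $\Phi$ be such a sentence. Relativize it to the pure sets and apply Proposition \ref{lift}, with one agent and the relation $\sim_1$ for horizon $1$. The resulting $\chi$ has the truth value of $\Phi$ wherever $\nu=\atlD{1}\circ p\wedge\atlD{1}\circ\neg p$ holds. So $\Phi$ is true iff $\nu\Rightarrow\chi$ is valid, iff $\nu\wedge\chi$ is satisfiable. It is also true iff $\chi$ holds in the CGM with states and actions $0,1$, transitions $o(w,a)=a$, and $p$ true only at $1$. \hfill$\dashv$

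\section{Refining Coalitions}\label{coal}

Fix $d$ and $(M,w)$. Put $a\approx_i a'$ if $a$ and $a'$ are interchangeable in $g_v$ for every $v$ reachable from $w$. In this section $A_i=\Act_i/{\approx_i}$, and
\[L_d(M,w)=\langle A_1,\ldots,A_n,g_w,\mathcal G\rangle,\qquad\mathcal G=\{g_v:v\mbox{ is reachable from }w\},\]
where the $g_v$ are regarded as functions $A_\Ag^d\to K$. Call an $\FO$ formula {\em local} if it is built from formulas $g(\bar x^1,\ldots,\bar x^d)=c$, which refer to the current state, by connectives, quantifiers and non-nested uses of $\EE$. The relations $\approx_i$ are defined by local formulas, and all local formulas respect them.

\begin{proposition}\label{global}
For every definable class $\mathcal K$, the condition $L_d(M,w)\in\mathcal K$ is expressible in $\ATLC$.
\end{proposition}
\begin{proof*}
The forms $L_d$ in which all the $A_i$ are singletons are finitely many, and each is described by an $\FO$ sentence. So assume that some $g_v$ is not constant. This remains true in all refinements.

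Merging agents directly would destroy the product structure of the profiles. We therefore first give each agent a spare copy of its powers, and merge only the copies.

{\em Copying.} Let $\RR$ refine each $i$ into $\{z_i,m_i,r_i\}$, by a map $h_i$. Call an action $\mu$ of $m_i$ {\em active} if $h_i(z,\mu,r)\not\approx_i h_i(z',\mu,r)$ for some $z,z',r$. Call $\mu$ {\em good} if it is active or $m_i$ has no active action. Let the $\FO$ sentence $\gamma$ state that, for all $i$ and all good $\mu$, the class of $h_i(z,\mu,r)$ is independent of $r$ and ranges over all of $A_i$ as $z$ varies. This holds for the {\em standard} refinement, in which $h_i(z,0,r)=z$ and $h_i(z,1,r)=r$.

{\em Merging.} Assume $\gamma$. Refine the coalition $\{r_1,\ldots,r_n\}$ into $\{s,t,e\}$ by any $h'$, and call the result $N$. Activity of $\mu$ is local in $N$. It says that at some reachable state, changing only the action of $z_i$, at one step where $m_i$ plays $\mu$, can change the value of $g$.

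Take as parameters a good action $\mu_i$ and an arbitrary action $\nu_i$ of each $m_i$, and an action $z_i^0$ of each $z_i$. Every action $z$ of $z_i$ names the class $[z]\in A_i$ of $h_i(z,\mu_i,\cdot)$, and every class is named. Every joint action $\eta$ of $s,t,e$ names a profile $F(\eta)\in A_\Ag$, where $F(\eta)_i$ is the class of $h_i(z_i^0,\nu_i,h'(\eta)_i)$.

In a profile of $N$ that contains $\eta$, we can make each original agent $i$ play $[z]$ by using $(z,\mu_i)$, or play $F(\eta)_i$ by using $(z_i^0,\nu_i)$. Hence the value of $g$ on named profiles is given by $\EE$-free local formulas of $N$. Testing interchangeability in all named contexts shows that $[z]=[z']$ and $F(\eta)_i=[z]$ are local in $N$ as well.

{\em Coding the states.} Take as further parameters actions $t^0$ of $t$ and $e^0$ of $e$, a family $\mathcal C\subseteq2^K$, and actions $e_{C,c,l}$ of $e$ for $c\in C\in\mathcal C$ and $1\le l\le d$. The finitely many choices of $\mathcal C$ are handled by a disjunction. For an action $x$ of $s$ put
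\[X_{x,C,c}=\{\langle F(x,y,e_{C,c,1}),\ldots,F(x,y,e_{C,c,d})\rangle:y\in\Act_t\}\subseteq A_\Ag^d.\]
A state $v$ {\em passes} $(x,C)$ if $g_v$ is constantly $c$ on $X_{x,C,c}$ for each $c\in C$. Passing is expressed by an $\EE$-free local formula. Call the parameters {\em adequate} if the $\mu_i$ are good and
\begin{enumerate}
\item[(i)] $x\mapsto F(x,t^0,e^0)$ maps $\Act_s$ onto $A_\Ag$;
\item[(ii)] for all $x$ and all $C\in\mathcal C$, the sets $X_{x,C,c}$ ($c\in C$) cover $A_\Ag^d$, and some reachable state passes $(x,C)$;
\item[(iii)] every reachable state passes some $(x,C)$ with $C\in\mathcal C$.
\end{enumerate}
Adequacy is local in $N$. For adequate parameters, (ii) and (iii) say that the pairs $(x,C)$ describe exactly the functions in $\mathcal G$. By (i), each $A_i$ is a definable quotient of the actions of $s$. So finitely many local formulas define a copy of $L_d(M,w)$ in the universe of $s$.

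Apply Proposition \ref{lift} to the agents of $N$, their relations $\approx$, and these local formulas, with the parameters as extra arguments. It yields a formula $\chi$ stating that there are adequate parameters for which this copy is in $\mathcal K$. Consider
\[\RR\,\bigl(\gamma\wedge\asplit{\{r_1,\ldots,r_n\}}{s,t,e}\chi\bigr).\]
By what we have shown, this formula implies $L_d(M,w)\in\mathcal K$.

For the converse we only need refinements that admit adequate parameters. Take the standard refinement with $\mu_i=0$ and $\nu_i=1$, so that $F(\eta)$ is the class of $h'(\eta)$. Let $\mathcal C$ be the set of ranges of the members of $\mathcal G$. Choose $\Act_s$ large enough to have a surjection onto $\Act_\Ag$ and, for each $C\in\mathcal C$, a surjection $x\mapsto b_{x,C}$ onto the members of $\mathcal G$ with range $C$. Let $\Act_t=\Act_\Ag^d$, and let $\Act_e$ consist of distinct actions $e^0$ and $e_{C,c,l}$.

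Define $h'(x,y,e^0)$ by the first surjection. If $b_{x,C}$ has the value $c$ on $y$, let $h'(x,y,e_{C,c,l})$ be the $l$-th profile of $y$. Otherwise let it be the $l$-th profile of a fixed sequence on which $b_{x,C}$ has the value $c$. Then $h'$ is onto and $X_{x,C,c}=b_{x,C}^{-1}(c)$, so (i)--(iii) hold.
\end{proof*}

\paragraph{Proof of Theorem \ref{coalthm}}
$G_d(M,w)$ is definable from $L_d(M,w)$, which gives the first item.

For the second, let $M$ be $d$-observable. From $L_{d+1}(M,w)$ define a CGM $\overline M$ as follows. Its actions are those of $L_{d+1}(M,w)$. Its states are the truncations $g^d_v$ of the functions $g^{d+1}_v\in\mathcal G$, and the valuation of a state is the first entry of its values. The successor of $g^d_v$ under $a$ is $g^{d+1}_v(a,\cdot)$ with the first entry removed, that is, $g^d_{o(v,a)}$. By observability this does not depend on the choice of $v$.

The part of $M$ reachable from $w$ has morphisms to both $M$ and $\overline M$. So an invariant property holds at $(M,w)$ iff it holds at $(\overline M,g^d_w)$. If the property is definable, the latter is a definable condition on $L_{d+1}(M,w)$, and Proposition \ref{global} applies. \hfill$\dashv$

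\section{Concluding Remarks}

\paragraph{Related Work}
The operator and its semantics are due to Guelev \cite{Gue14}, whose formulation we follow; see also the journal version \cite{Gue17}. Relating the powers of different sets of agents goes back to Ryan and Schobbens \cite{RS01}. Corollary \ref{degree} answers the questions on satisfiability and axiomatization raised in \cite{Gue14}. It also limits the translation into predicate logic envisaged there: no computable translation of the whole $\mathsf U$-free subset into first-order logic preserves satisfiability. In the unrestricted reading, Tarski's theorem shows that validity is not even definable in set theory.

The $\EE$-free part of $\FO$ is a many-sorted, constant-free version of the First-Order Coalition Logic of Catta, Galimullin and Murano \cite{CGM25}, which is closely related to next-time Strategy Logic \cite{MMPV17}. Named actions and actions shared between agents are not invariant in our sense, and Proposition \ref{foprop} does not cover them. The example in the introduction is a property of the kind studied in \cite{GE18}. Other model-changing operators are far weaker than $\asplit{.}{.}$. The quantifier of Refinement Modal Logic adds no expressive power to basic modal logic \cite{BDFHP14}, and granting or revoking named actions keeps $\ATL$ model-checking polynomial \cite{GGM26}.

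Our notion of completeness is in the spirit of Chandra and Harel's for query languages \cite{CH80}. That quantification over new sorts reaches set-theoretic definability is the idea of V\"a\"an\"anen's sort logic \cite{Vaa14}, and the coding of sets by well-founded extensional relations is standard. Voting mechanisms that realize prescribed powers are familiar from representation theorems such as Pauly's \cite{Pau02}. The contribution here is to obtain these quantifiers from coalition modalities and refinement alone, without variables, equality or names for actions, and to identify what they can and cannot do across agents.

\paragraph{Some Open Questions}
We have not characterized the unbounded-horizon properties expressible in $\ATLA$, or those expressible in $\ATLC$ on arbitrary CGMs. It would also be useful to know which properties each level of alternation between $\asplit{.}{.}$ and $\bsplit{.}{.}$ captures, starting with the flat subset of \cite{Gue14}.

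\end{document}
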